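# Minimax Bias of the OBF-ARX Filter for Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OBF-ARX filter predicts the output of an unknown linear system by regression on $q$ fixed Orthogonal Basis Functions (OBFs). Its bias relative to the Kalman Filter (KF) is governed by the KF poles, which depend on the noise as well as on the plant. We determine what can be guaranteed when the plant is only known to be a diffusion: its state matrix is symmetric, of any dimension, with spectrum in $[0,1-\delta]$, and its process noise covariance is bounded but otherwise arbitrary. Up to constant factors, the smallest worst-case bias of any bank of $q$ filters is $q^{-2}e^{-\Theta(\delta q)}$. Without a spectral gap the order is exactly $q^{-2}$. An explicit set of real poles attains this order, while ARX and Laguerre filters do not. The lower bound needs only three states. The upper bound rests on a dimension-free inequality that limits how many KF poles can approach the unit circle at each frequency.

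## I. Introduction

Linear regression on filtered past data is a standard way to predict the output of an unknown system. With sufficiently many delays as regressors, it competes with the Kalman Filter (KF) of the true system [1]. Orthogonal Basis Functions (OBFs) replace the delays by rational filters whose poles encode prior knowledge, so that fewer regressors are needed [2].

Li, Lu and Mo [3] show that the average regret of the OBF-ARX filter against the KF converges almost surely to a bias. Their bound on this bias is exponentially small in the number of bases, at a rate determined by the KF poles, and they leave the choice of basis poles open. Li, Lu, Mo and Chen [4] find the optimal exponential rate, attained by Tsuji points, for transfer functions with a bounded sum of residue norms and poles in a known compact subset of the unit disc.

A second line of work seeks guarantees that hold without a stability margin. Spectral filtering represents the input response of a symmetric system with polylogarithmically many fixed filters [5]. Rashidinejad, Jiao and Russell [6] extend this to the KF when its closed-loop matrix is diagonalizable with real eigenvalues, and show that no such compression exists for general KFs. Ran-Milo, Assos and Hazan [7] obtain upper and lower bounds on the number of filters in terms of the modes of a noise-free plant.

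These approximation results require information about the poles of the function being approximated. For prediction that function is the KF, whereas physical knowledge concerns the plant. In the heat diffusion experiment of [3] the two have the same poles, because the process noise is zero. This suggests the following question, which to our knowledge has not been studied:

*If the plant is known to be a diffusion but its process noise is unknown, how accurate can an OBF-ARX filter with $q$ bases be, and where should its poles lie?*

We answer it for every state dimension and every spectral gap $\delta\in[0,1/2]$. The contributions are as follows.

- We prove a counting inequality for the lightly damped KF poles of a diffusion.
- We construct real basis poles with bias $O(q^{-2}e^{-c\delta q})$, uniformly over the class and with no assumption on the KF poles.
- We prove a lower bound of the same form for all banks of $q$ causal filters, including non-rational ones. Thus the real-pole hypothesis in the approximation result of [6] cannot be replaced by symmetry of the plant.

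*Paper Structure.* Section II recalls the KF and the OBF-ARX filter. Section III states the results, Section IV illustrates the mechanism, and Section V concludes. The proofs are in the appendices.

*Notations.* The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For transfer functions, $\|G\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|G(e^{\mathrm i\theta})\|_F^2\,d\theta$ and $\|G\|_\infty=\max_{|z|=1}\|G(z)\|$. For a stationary signal, $\operatorname{rms}(\xi)=(\mathbb E\|\xi(t)\|^2)^{1/2}$. We put $b_\mu(z)=(z-\mu)/(1-\bar\mu z)$. The positive constants $c,c'$ may change between occurrences. They, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $p$ of outputs.

## II. Preliminary

Consider a stable system with $n$ states, $m$ inputs and $p$ outputs,

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t).\tag{1}$$

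The noises $w,v$ are independent, white and Gaussian, with covariances $Q$ and $I_p$. A stabilizing linear time-invariant controller generates $u$ from past outputs and independent white Gaussian noise. The loop is in steady state.

Let $P\succeq0$ be the stabilizing solution of the Riccati equation, and put $S=CPC^\top+I$, $K=APC^\top S^{-1}$ and $F=A-KC$. Then

$$P=APF^\top+Q=FPF^\top+KK^\top+Q.\tag{2}$$

The *KF poles* are the eigenvalues of $F$, counted with multiplicity. With $G(z)=C(zI-A)^{-1}$ and $h(z)=I-C(zI-F)^{-1}K$, we have the standard identities

$$\begin{gathered}h^{-1}=I+GK,\qquad hG=C(zI-F)^{-1},\\ \Phi(z):=I+G(z)QG(1/z)^\top=h(z)^{-1}S\,h(1/z)^{-\top}.\end{gathered}\tag{3}$$

The KF prediction is $\hat y^*=(I-h)y+hGBu$. Its error has covariance $S$ and is orthogonal to the past data.

A *bank* $V=(V_1,\dots,V_q)$ consists of strictly causal scalar $\mathcal H_2$ filters. It defines the predictors

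$$\check y(t)=\sum_{k=1}^qL_kV_k(z)\begin{bmatrix}u(t)\\y(t)\end{bmatrix},\qquad L_k\in\mathbb C^{p\times(m+p)}.\tag{4}$$

The *bias* of the bank is

$$\beta(V)=\min_L\operatorname{rms}(\hat y^*-\check y)^2=\min_L\operatorname{rms}(y-\check y)^2-\operatorname{tr}S.\tag{5}$$

The OBFs with poles $\boldsymbol\mu=(\mu_1,\dots,\mu_q)$ span

$$\mathcal V(\boldsymbol\mu)=\Big\{R(z)\big/\textstyle\prod_k(z-\mu_k):\ R\text{ a polynomial of degree}<q\Big\}.$$

For these bases, (4) is the OBF-ARX filter. Equal real poles give the Laguerre filter, and zero poles give the ARX filter.

We use two classical facts. First, for $|\lambda|<1$, the $\mathcal H_2$ distance satisfies [2], [8]

$$\operatorname{dist}\Big(\frac1{z-\lambda},\mathcal V(\boldsymbol\mu)\Big)=\frac{\prod_k|b_{\mu_k}(\lambda)|}{\sqrt{1-|\lambda|^2}}.\tag{6}$$

Second, by the Fejér–Riesz theorem, a nonzero nonnegative trigonometric polynomial of degree at most $k$ equals $|R(e^{-\mathrm i\vartheta})|^2$ for a polynomial $R$ of degree at most $k$ without zeros in the open unit disc. If the trigonometric polynomial is even, $R$ can be taken real.

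The next result connects the bias to online learning.

**Theorem 1** (Almost sure convergence [3, Theorem 2]). *Fix the system and an OBF bank whose regressors have nonsingular covariance. Let $\check y$ be the online least-squares prediction and $\check y^*$ the prediction with the optimal coefficients in (5). For every $\epsilon>0$, almost surely,*

$$\frac1N\sum_{t=1}^N\|\check y(t)-\check y^*(t)\|^2=o(N^{-1+\epsilon}),\qquad \frac1N\sum_{t=1}^N\|\check y^*(t)-\hat y^*(t)\|^2=\beta(V)+o(N^{-1/2+\epsilon}).$$

By the triangle inequality, the average regret $\mathcal R_N=\frac1N\sum_{t\le N}\|\check y(t)-\hat y^*(t)\|^2$ tends to $\beta(V)$. Our bias bounds do not depend on Theorem 1.

## III. Main Results

### A. Problem Formulation

Fix $p$ and $\delta\in[0,1/2]$.

**Assumption 1** (Diffusion). The matrix $A$ is symmetric, $0\preceq A\preceq(1-\delta)I$ and $A\prec I$. Moreover, $\|B\|,\|C\|,\|Q\|\le1$.

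**Assumption 2** (Bounded input). The power spectral density of $u$ is at most $I_m$.

Let $\mathcal D_\delta$ be the class of loops satisfying both assumptions, with $n$ and $m$ arbitrary. The motivating case is $A=e^{-\Delta t\,\mathcal L}$, where $\mathcal L$ is a discretized Dirichlet Laplacian. The class $\mathcal D_0$ imposes no common stability margin.

**Definition 1** (Minimax bias). With the infimum taken over all banks of $q$ filters, let

$$\mathcal E(q,\delta)=\inf_V\ \sup_{\mathcal D_\delta}\ \beta(V).$$

The bank must serve the whole class, while its coefficients may be fitted to each system.

### B. KF Poles of a Diffusion

For $|\zeta|=1$, let $d(\zeta)$ be the distance from $\zeta$ to $[0,1-\delta]$. Since $1-a\le|\zeta-a|$ for $a\in[0,1]$,

$$\max\{\delta,|1-\zeta|/2\}\le d(\zeta)\le1.\tag{7}$$

**Theorem 2** (Pole counting). *Under Assumption 1, let $|\zeta|=1$ and $d=d(\zeta)>0$. Any $k\ge1$ KF poles $\lambda_1,\dots,\lambda_k$ in the disc $|\lambda-\zeta|\le d/4$ satisfy*

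$$\sum_{j=1}^k(1-|\lambda_j|^2)\ \ge\ \min\Big\{\frac d8,\ 2^{\lceil k/p\rceil-2}d^2\Big\}.\tag{8}$$

The proof is in Appendix I.

**Remark 1.** A KF pole at a small frequency $\omega\ge\delta$ can lie within $O(\omega^2)$ of the circle, as Section IV shows. Theorem 2 says that it cannot come closer in order, and that every $p$ further poles double the required total damping, up to the cap $d/8$. Enclosures for closed-loop Riccati eigenvalues in other settings appear in [9], [10]. Our count adapts the known decay of singular values for Sylvester equations with a low-rank right-hand side [11].

### C. Pole Selection

Given $q$ and $\delta$, choose the basis poles as follows.

1. If $\delta q>q^{1/40}$, put all $q$ poles at $1-\delta$.
2. Otherwise, set $s_*=\max\{\delta,1/q\}$ and $\varepsilon=q^{-2}2^{-\delta q}$. Let $\mathcal S$ consist of the numbers $1,\frac12,\frac14,\dots$ that are at least $\max\{\delta,q^{-2}\}$. For each $s\in\mathcal S$, use the pole $1-s$ with multiplicity
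$$q_s=\lfloor q\chi_s/60\rfloor,\qquad \chi_s=\min\{s/s_*,\,s_*/s\}^{1/10}.\tag{9}$$
If $q\ge3$, add one pole at $1-\varepsilon$. Put the remaining poles at $0$.

Since $\sum_s\chi_s\le2/(1-2^{-1/10})<30$, the second rule always leaves at least one pole at $0$. Geometric spacing of poles goes back to Newman [12]. Here the multiplicities also matter: they peak at the scale $s_*$.

### D. Minimax Bias Analysis

**Theorem 3** (Upper bound). *For every $q\ge1$ and every system in $\mathcal D_\delta$, the OBF-ARX filter with these poles satisfies*

$$\beta(V)\lesssim q^{-2}e^{-c\delta q}.$$

The proof is in Appendix II.

**Theorem 4** (Lower bound). *For every bank $V$ of $q$ filters, some system in $\mathcal D_\delta$ with at most three states and white input satisfies*

$$\beta(V)\gtrsim q^{-2}e^{-c'\delta q}.$$

*For the ARX filter, the right-hand side can be replaced by $q^{-1}e^{-c'\delta^2q}$. For $\delta=0$ and a Laguerre filter with any pole, even one depending on $q$, it can be replaced by $q^{-2}\log q$.*

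The proof is in Appendix III. Together, the two bounds answer our question.

**Theorem 5** (Minimax bias). *For all $q\ge1$ and $\delta\in[0,1/2]$,*

$$q^{-2}e^{-c'\delta q}\ \lesssim\ \mathcal E(q,\delta)\ \lesssim\ q^{-2}e^{-c\delta q}.\tag{10}$$

*Consequently, the least number of filters that guarantees bias at most $\beta_0\in(0,1]$ is*

$$q\asymp\delta^{-1}\log\big(1+\delta/\sqrt{\beta_0}\big),$$

*where the right-hand side means $\beta_0^{-1/2}$ when $\delta=0$.*

The second statement follows from (10) because the solution of $xe^{cx}=a>0$ satisfies $x\asymp\log(1+a)$. By Theorem 1, (10) also describes the best worst-case almost sure limit of $\mathcal R_N$ for OBF-ARX filters, over loops with nonsingular regressor covariance.

**Remark 2.** The polynomial rate is caused by the process noise. On the subclass $Q=0$, fixed real poles achieve bias $O(e^{-c\sqrt q})$ even without a gap, in line with [5]. Remark 3 gives the short verification.

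## IV. An Example

We illustrate analytically how a diffusion acquires a resonant KF. For small $\omega>0$, let $a_i=1-i\omega$ for $i=1,2,3$. Given $W(z)=\sum_i\varrho_i/(z-a_i)$ with real residues and $\sum_i|\varrho_i|\le1$, set

$$A=\operatorname{diag}(a_i),\quad B=0,\quad C_i=|\varrho_i|^{1/2},\quad Q=\ell\ell^\top,\quad \ell_i=\operatorname{sgn}(\varrho_i)|\varrho_i|^{1/2}.\tag{11}$$

This single-output system satisfies Assumption 1 for every $\delta\le\omega$, and $\Phi(z)=1+W(z)W(1/z)$. Take

$$W(z)=\frac{z^2-2z\cos\omega+1}{12(z-a_1)(z-a_2)(z-a_3)}.$$

As $\omega\to0$ its residues tend to $(1,-5,5)/12$, so it is admissible. The three modes cancel at the sensor at frequency $\omega$, and $|W'(e^{\mathrm i\omega})|\sim1/(60\omega^2)$. Hence

$$\Phi\big(e^{\mathrm i\omega}(1-\omega^2\xi)\big)\longrightarrow1-\xi^2/3600$$

locally uniformly in $\xi$. By Hurwitz's theorem and (3), the KF has a complex pole with $1-|\lambda|\sim60\omega^2$. The plant relaxes in about $\omega^{-1}$ steps, but its KF oscillates for about $\omega^{-2}$ steps.

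This explains the exponent in (10). The band $[\omega,2\omega]$ has room for about $1/\omega$ distinguishable notches of width $\omega^2$, and missing one costs about $\omega^2$. A bank of $q$ filters must miss one when $\omega$ is a small multiple of $1/q$.

The example has a physical realization. Orthonormalizing $C^\top,AC^\top,A^2C^\top$ makes $A$ tridiagonal with nonnegative entries and makes $C$ a multiple of $[1\ 0\ 0]$. After the states are rescaled by the Perron vector, the row sums equal $a_1<1$. The result is a leaky rod of three cells, with a thermometer at one end and spatially correlated noise.

## V. Conclusion

For diffusions with unknown process noise, the minimax bias of $q$ fixed filters has order $q^{-2}$ until $q$ reaches the inverse spectral gap, and decays exponentially afterwards. OBF-ARX filters with real poles achieve any prescribed bias with the optimal number of filters, up to a constant factor. We have not optimized the constants, which are large, or their dependence on $p$. The exact constant in the exponent remains open, as does a finite-sample regret bound for this design that is uniform over the class.

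## Appendix I: Proof of Theorem 2

Denote the left-hand side of (8) by $E$, and suppose $E<d/8$.

*Step 1: an invariant subspace.* By Schur's theorem, there is $\Xi\in\mathbb C^{n\times k}$ of full column rank with $F^\top\Xi=\Xi\Lambda$, where $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_k$. Put $X=P\Xi$, $Y=K^\top\Xi$, $Z=Q^{1/2}\Xi$ and $\Pi=X^H\Xi\succeq0$. Symmetry of $A$ and (2) give

$$A\Xi=\Xi\Lambda+C^\top Y,\qquad X=AX\Lambda+Q^{1/2}Z,\qquad \Pi=\Lambda^H\Pi\Lambda+Y^HY+Z^HZ.\tag{12}$$

By the third identity, $\ker\Pi$ is $\Lambda$-invariant and is contained in $\ker Y$. If it were nontrivial, it would contain an eigenvector of $\Lambda$. The first identity would then make some $\lambda_j$ an eigenvalue of $A$, contradicting $|\lambda_j-\zeta|\le d/4$.

Hence $\Pi\succ0$. After changing basis in the subspace, we may assume that $\Pi=I$ and that $\Lambda$ is upper triangular.

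*Step 2: $\Lambda$ is close to $\zeta I$.* The matrix $D=I-\Lambda^H\Lambda=Y^HY+Z^HZ$ is positive semidefinite, and

$$\|Y\|_F^2+\|Z\|_F^2=\operatorname{tr}D=k-\|\Lambda\|_F^2\le E.\tag{13}$$

Thus $\|D\|_F\le E$ and $\|\Lambda^{-1}\|\le(1-E)^{-1/2}\le2$. We have $\Lambda^{-H}D=\Lambda^{-H}-\Lambda$, and $\Lambda^{-H}$ is lower triangular. The strictly upper triangular part of $\Lambda$ therefore has Frobenius norm at most $2E\le d/4$. It follows that $\Delta=\Lambda-\zeta I$ satisfies $\|\Delta\|\le d/2$.

*Step 3: a rank argument.* Both $(I-\zeta A)^{-1}$ and $(A-\zeta I)^{-1}$ have norm at most $1/d$. The first two identities in (12) read

$$(A-\zeta I)\Xi=\Xi\Delta+C^\top Y,\qquad (I-\zeta A)X=AX\Delta+Q^{1/2}Z.$$

They imply

$$\Xi=\sum_{i\ge0}(A-\zeta I)^{-i-1}C^\top Y\Delta^i,\qquad \|X\|\le2\|Z\|/d.$$

Term $i$ of the series has rank at most $p$ and norm at most $2^{-i}\|Y\|/d$. Let $J=\lceil k/p\rceil-1$. Since $pJ<k$, the sum of the first $J$ terms annihilates some unit vector $\xi$. Using $X^H\Xi=I$ and (13),

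$$1=\|X^H\Xi\xi\|\le\frac{2\|Z\|}{d}\cdot\frac{2^{1-J}\|Y\|}{d}\le\frac{2^{1-J}E}{d^2}.$$

This proves (8). ∎

## Appendix II: Proof of Theorem 3

We may assume $C\neq0$. For a scalar function $\varphi_z(a)$, expansion in an orthonormal eigenbasis of $A$ and the bound $\|C\|_F^2\le p$ give

$$\|C\varphi_z(A)\|_2^2\le p\sup_{0\le a<1}\|\varphi_z(a)\|_2^2,\tag{14}$$

where the norms are taken in $z$. From now on,

$$\varphi_z(a)=\frac{z-1}{z-a}=1-\frac{1-a}{z-a}.$$

Since $\|\varphi_z(a)\|_2^2\le2$, we obtain $\|(z-1)G\|_2^2\le2p$.

The number $\operatorname{tr}S$ is the least mean square error in predicting $v+Gw$ from its past. Predicting this signal by its previous value, and using $hh^H\preceq h\Phi h^H=S$ on the circle, we get

$$\operatorname{tr}S\le4p,\qquad\|h\|_\infty^2\le4p.\tag{15}$$

Likewise $\operatorname{rms}((1-z^{-1})y)\le3\sqrt{2p}$, so every OBF bank with a pole at $0$ has bias $O(1)$.

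We need two lemmas. The first reduces the state dimension within the class. It uses the polynomial exactness of Krylov projections [13].

**Lemma 6.** *For each integer $J\ge1$ there is a real matrix $U$ with at most $p(J^2+1)$ orthonormal columns and the following property. The system $(\tilde A,\tilde B,\tilde C,\tilde Q)=(U^\top AU,\,U^\top B,\,CU,\,U^\top QU)$ satisfies Assumption 1, and $\tilde G=\tilde C(zI-\tilde A)^{-1}U^\top$ satisfies*

$$\|(z-1)(G-\tilde G)\|_2\le20\sqrt p\,2^{-J/2}.$$

*Proof.* Partition $[0,1)$ into $I_l=[1-2^{-l},1-2^{-l-1})$ for $0\le l<J$, and $I_J=[1-2^{-J},1)$. Let $\Pi_l$ be the spectral projector of $A$ for $I_l$. For $l<J$, let $U_l$ be an orthonormal basis of the span of the columns of $A^i\Pi_lC^\top$, $0\le i<J$. For $l=J$, use only $i=0$. Put $U=[U_0\ \cdots\ U_J]$.

Compression by $U$ preserves Assumption 1. The matrix $\tilde A$ is block diagonal, and its block $\tilde A_l$ has spectrum in $I_l$. Induction gives $A^i\Pi_lC^\top=U_l\tilde A_l^iU_l^\top C^\top$ for all the powers $i$ used above. Hence

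$$C\psi(A)=\tilde C\psi(\tilde A)U^\top\tag{16}$$

whenever $\psi$ is a polynomial of degree less than $J$ on each $I_l$ and is constant on $I_J$.

For $l<J$, the interval $I_l$ has half-length $r=2^{-l-2}$ and midpoint $1-3r$. On the complex disc of radius $2r$ about this midpoint, $|\varphi_z(a)-1|\le5$ for $|z|=1$. Define $\psi_z$ on $I_l$ as the Taylor polynomial of $\varphi_z$ of degree $J-1$ at the midpoint. By Cauchy's estimate, its error on $I_l$ is at most $10\cdot2^{-J}$. On $I_J$, put $\psi_z=1$. There the squared $\mathcal H_2$ error is $(1-a)/(1+a)\le2^{-J}$. Thus

$$\sup_{0\le a<1}\|\varphi_z(a)-\psi_z(a)\|_2\le10\cdot2^{-J/2}.\tag{17}$$

Apply (14) to $\varphi_z-\psi_z$ for both systems, and use (16). ∎

The second lemma cancels one KF pole by a function of modulus at most one, so that the costs of several cancellations add. It is a weighted version of the classical fact that a polynomial of degree $M$ can vanish at $1$, equal $1$ at the origin, and have modulus $1+O(1/M)$ on the circle [14], [15].

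**Lemma 7.** *Let $0<s\le1$, $\mu=1-s$ and $|\lambda|<1$. Suppose that $s=1$ or $|1-\lambda|\le s/2$, and put $\eta=1-|b_\mu(\lambda)|^2$. For each integer $M\ge2$ there is a proper rational function $f$ such that $\|f\|_\infty\le1$, the function $(z-\mu)^{2M}f(z)/(z-\lambda)$ is a polynomial, and*

$$-\log|f(\infty)|^2\lesssim\big(s/M+M^{-4}\big)e^{-M\eta/4}.$$

*Proof.* If $\lambda=\mu$, take $f=1$. Otherwise write $b_\mu(\lambda)=e^{\mathrm i\vartheta_0-\sigma}$, so that $\eta\le2\sigma$. Define

$$\phi(t)=\frac{\sin(Mt/2)}{M\sin(t/2)},\qquad \kappa=\phi(\mathrm i\sigma)^{-4},\qquad T(\vartheta)=1-\kappa\,\phi(\vartheta-\vartheta_0)^4.$$

The number $\phi(\mathrm i\sigma)$ is the average of $\cosh((k-\frac{M-1}2)\sigma)$ over $0\le k<M$. At least half of these indices satisfy $|k-\frac{M-1}2|\ge M/8$. Therefore $\kappa\le\min\{1,256e^{-M\eta/4}\}$.

The function $T$ is a trigonometric polynomial of degree $2M-2$ with values in $[0,1]$, and it vanishes at the complex point $\vartheta_0+\mathrm i\sigma$. Let $R$ be its Fejér–Riesz factor. Continuing the factorization to that point gives

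$$R\big(1/b_\mu(\lambda)\big)\ \overline{R\big(\overline{b_\mu(\lambda)}\big)}=0.$$

The second factor is nonzero. Hence $f(z)=R(1/b_\mu(z))$ vanishes at $\lambda$, has the required polynomial property, and satisfies $\|f\|_\infty\le1$.

The function $f$ has no zeros or poles in $|z|>1$, including infinity. Put $\ell=-\log(1-\phi^4)$ and substitute $e^{\mathrm i\vartheta}=b_\mu(e^{\mathrm i\theta})$. Jensen's formula and the convexity of $x\mapsto-\log(1-x)$ yield

$$-\log|f(\infty)|^2\le\frac\kappa{2\pi}\int_{-\pi}^{\pi}\ell(\vartheta-\vartheta_0)\,\frac{1-\mu^2}{|1+\mu e^{\mathrm i\vartheta}|^2}\,d\vartheta.\tag{18}$$

For $|t|\le\pi/M$,

$$1-\phi(t)^2=M^{-2}\sum_{0\le j,k<M}\big(1-\cos((j-k)t)\big)\gtrsim M^2t^2.$$

For $\pi/M\le|t|\le\pi$, we have $|\phi(t)|\le\min\{2^{-1/2},\pi/(M|t|)\}$, so $\ell(t)\lesssim(Mt)^{-4}$. Hence $\int_{-\pi}^\pi\ell\lesssim1/M$, which settles the case $s=1$.

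If $|1-\lambda|\le s/2$, then $|1-b_\mu(\lambda)|=(1+\mu)|1-\lambda|/|1-\mu\lambda|\le1$, so we may take $|\vartheta_0|\le\pi/2$. Where $|\vartheta-\vartheta_0|\le\pi/4$, the weight in (18) is at most $4s$. Elsewhere $\ell(\vartheta-\vartheta_0)\lesssim M^{-4}$, and the weight has total mass $2\pi$. The bound follows. ∎

### A. The case $\delta q\le q^{1/40}$

The bank has a pole at $0$, so we may assume that $q$ exceeds a constant depending on $p$. Apply Lemma 6 with $J=\lceil4\log_2(1/\varepsilon)\rceil$. The reduced system has $\tilde n\lesssim q^{1/20}$ states. Let $\tilde h,\tilde S,\tilde F$ be its KF quantities.

*Step 1: sorting the poles.* Assign each eigenvalue $\lambda$ of $\tilde F$ to the smallest $s\in\mathcal S$ with $|1-\lambda|\le s/2$, or to $s=1$ if there is none. In all cases $|1-\lambda|\le2s$. Order the poles assigned to $s$ so that $\rho_j=1-|\lambda_j|^2$ is nondecreasing.

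Call $s$ *regular* if $s>\min\mathcal S$ or $s<2\delta$. In the first case all its poles satisfy $|1-\lambda|>s/4$. At most one scale is irregular, and it satisfies $2\delta\le s<2q^{-2}$. We claim that at a regular scale

$$j\rho_j\gtrsim\min\{s,\,2^{cj}s^2\}.\tag{19}$$

To prove this we may assume $\rho_j\le s/256$. For $i\le j$, the point $\zeta_i=\lambda_i/|\lambda_i|$ then satisfies $|\lambda_i-\zeta_i|\le s/256$ and $|1-\zeta_i|\le3s$. By (7) and regularity, $d(\zeta_i)\ge s/16$.

Divide the arc $|1-\zeta|\le3s$ into a bounded number of arcs of diameter at most $s/256$. One of them contains at least $cj$ of the points $\zeta_i$. If $\zeta$ is one of these points, the corresponding poles lie within $s/128\le d(\zeta)/4$ of it. Theorem 2, applied to the reduced system, gives (19).

Since $|1-(1-s)\lambda_j|\le3s$, it follows that

$$\eta_{s,j}:=1-|b_{1-s}(\lambda_j)|^2\ge\frac{\rho_j}{9s}\gtrsim\frac{\min\{1,2^{cj}s\}}j.\tag{20}$$

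*Step 2: cancelling the poles.* Apply Lemma 7 to the $j$-th pole at scale $s$ with $M_{s,j}=\lfloor q_s/(4j^2)\rfloor$. Then $\sum_j2M_{s,j}\le q_s$. Since $\chi_s\ge q^{-1/10}$ and $j\le\tilde n$, for large $q$ we have

$$M_{s,j}\gtrsim q\chi_s/j^2\gtrsim q^{4/5}.$$

As $s\ge q^{-2}$, this also gives $M_{s,j}^{-4}\lesssim s/M_{s,j}$. Let $f$ be the product of the resulting functions. Then $\|f\|_\infty\le1$, and

$$\Gamma:=-\log|f(\infty)|^2\lesssim\sum_{s,j}\frac s{M_{s,j}}\,e^{-M_{s,j}\eta_{s,j}/4}.$$

We split the sum into three parts.

An irregular scale contributes $O(\tilde nq^{-14/5})=O(q^{-2})$, and it occurs only when $\delta q\le1$.

At regular scales, terms with $2^{cj}s\ge1$ in (20) have $M_{s,j}\eta_{s,j}\gtrsim q^{3/4}$. Their total is $O(q^{-2}e^{-\delta q})$.

For the other terms, put $t=s/s_*$ and $\xi=qs_*=\max\{1,\delta q\}$. Since $2^{cj}j^{-3}\gtrsim j^4$,

$$M_{s,j}\eta_{s,j}\gtrsim\xi t\chi_sj^4,\qquad \frac s{M_{s,j}}\lesssim\frac{\xi t j^2}{q^2\chi_s}.$$

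For all $a>0$ we have $\sum_{j\ge1}j^2e^{-aj^4}\lesssim a^{-3/4}e^{-a/2}$. Hence these terms at scale $s$ contribute at most a constant times

$$q^{-2}(\xi t)^{1/4}\chi_s^{-7/4}e^{-c\xi t\chi_s}.$$

If $t<1$, then $s_*>\delta$, so $\xi=1$ and the expression is at most $q^{-2}t^{3/40}$. If $t\ge1$, it equals $q^{-2}\xi^{1/4}t^{17/40}e^{-c\xi t^{9/10}}$. Summing over the geometric sequence of values of $t$, and adding the first two parts, gives

$$\Gamma\lesssim q^{-2}e^{-c\delta q}.\tag{21}$$

*Step 3: the predictor.* Let $g(z)=(z-1)/(z-1+\varepsilon)$. Direct calculation and Lemma 6 give

$$\|g\|_\infty=\frac2{2-\varepsilon}\le1+\varepsilon,\qquad\|g(G-\tilde G)\|_2\lesssim\frac{2^{-J/2}}\varepsilon\le\varepsilon.\tag{22}$$

Define $\check y$ by

$$y-\check y=\frac{gf}{f(\infty)}\,\tilde h\,(y-\tilde GBu).$$

This predictor is strictly causal. By (3), $\det(zI-\tilde F)$ is a common denominator of $\tilde h$ and $\tilde h\tilde G$, and $f$ cancels it. The remaining denominator divides $(z-1+\varepsilon)\prod_s(z-1+s)^{q_s}$. Thus $\check y$ has the form (4) for the selected poles.

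Write $y-\tilde GBu=(v+\tilde Gw)+(G-\tilde G)(w+Bu)$. The filter $\tilde h$ maps the first term to white noise of covariance $\tilde S$. Both $w$ and $Bu$ have spectral density at most $I$. The triangle inequality, (15) and (22) therefore give

$$\operatorname{rms}(y-\check y)\le e^{\Gamma/2}\Big(\sqrt{\operatorname{tr}\tilde S}+O(\varepsilon)\Big).$$

The filter $gh$ is stable, causal and equal to $I$ at infinity, so $gh(v+\tilde Gw)$ is a prediction error for $v+\tilde Gw$. Using (15) and (22) again,

$$\sqrt{\operatorname{tr}\tilde S}\le\operatorname{rms}\big(gh(v+\tilde Gw)\big)\le\sqrt{\operatorname{tr}S}+O(\varepsilon).$$

By (5) and (21), $\beta(V)\lesssim\Gamma+\varepsilon\lesssim q^{-2}e^{-c\delta q}$.

### B. The case $\delta q>q^{1/40}$

Let $\mu=1-\delta$ and $c_0=10^{-3}$. We bound the KF transfer function $\hat G=[hGB\ \ I-h]$ on the region $|b_\mu(z)|^2\ge1-c_0\delta$.

Take $z=r\zeta$ in this region, with $0\le r\le1$ and $|\zeta|=1$, and let $d=d(\zeta)$. By (7),

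$$1-r\le1-r^2=\frac{(1-|b_\mu(z)|^2)\,|1-\mu z|^2}{1-\mu^2}\le c_0(3d+1-r)^2.$$

Hence $1-r\le d^2/50$. The resolvent identity now gives

$$\|G(z)-G(\zeta)\|\le\tfrac1{10},\qquad\|G(1/z)-G(\bar\zeta)\|\le\tfrac1{10},\qquad\|G(z)\|\le2/\delta.$$

Put $\Psi=[I\ \ GQ^{1/2}]$, so that $\Phi(z)=\Psi(z)\Psi(1/z)^\top$. For a unit vector $\xi$, let $a=\|\Psi(\zeta)^H\xi\|\ge1$. Then

$$|\xi^H\Phi(z)\xi|\ge a^2-a/5-1/100\ge1/2,$$

so $\|\Phi(z)^{-1}\|\le2$.

On the circle, $h^{-1}h^{-H}\preceq\Phi\preceq2\delta^{-2}I$. The maximum principle gives $\|h(1/z)^{-1}\|\le\sqrt2/\delta$. By (3), $h(z)=S\,h(1/z)^{-\top}\Phi(z)^{-1}$, and so $\|\hat G(z)\|\lesssim\delta^{-2}$. The same bound holds for $|z|>1$ by the maximum principle.

Thus $\hat G$, as a function of $1/b_\mu(z)$, is analytic and $O(\delta^{-2})$ on the disc of radius $(1-c_0\delta)^{-1/2}$. Its Taylor polynomial of degree $q$ has error $O(\delta^{-3}e^{-c_0\delta q/2})$ for $|z|\ge1$. Since $\hat G(\infty)=0$, subtracting the value of this polynomial at $z=\infty$ at most doubles the error. The entries of the result lie in $\mathcal V(\mu,\dots,\mu)$.

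The joint spectral density of $(u,y)$ has norm $O(\delta^{-2})$, and $\hat G$ has $p$ rows. Therefore

$$\beta(V)\lesssim\delta^{-8}e^{-c_0\delta q}\lesssim q^{-2}e^{-c_0\delta q/2},$$

where the last step uses $\delta^{-1}\le q$ and $\delta q>q^{1/40}$. ∎

**Remark 3.** Suppose $Q=0$, so that $S=I$. Take $\varepsilon=2^{-J/4}$ in the definition of $g$, and set

$$\check y=(1-g)y+(z-1+\varepsilon)^{-1}C\psi_z(A)Bu.$$

This uses $J^2+1$ fixed real poles: $1-\varepsilon$, and the midpoint of each $I_l$, $l<J$, repeated $J$ times. By (14) and (17), the bias is $O(2^{-J/4})$, as claimed in Remark 2.

## Appendix III: Proof of Theorem 4

We use unit white input throughout. It suffices to treat $p=1$, since further outputs can be taken to be independent noise, which does not help prediction. We first construct diffusions whose KF poles are prescribed exactly.

**Lemma 8.** *There are absolute constants $\omega_0,\lambda_0\in(0,1)$ with the following property. Let $0<\omega\le\omega_0$, $a_i=1-i\omega$ for $i=1,2,3$, and*

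$$\lambda=re^{\mathrm i\theta},\qquad r=1-4\cdot10^5\omega^2,\qquad\theta\in[\omega,2\omega].$$

*Then some system of the form (11) has*

$$h(z)=h_\lambda(z):=\frac{(z-a_1)(z-a_2)(z-a_3)}{(z-\lambda_0)(z-\lambda)(z-\bar\lambda)}.$$

*Moreover, for every list of poles $\boldsymbol\mu$,*

$$\operatorname{dist}\big(1-h_\lambda,\mathcal V(\boldsymbol\mu)\big)\gtrsim\omega\prod_k|b_{\mu_k}(\lambda)|.\tag{23}$$

*Proof.* Let $\kappa=10^{-6}$, and define $\lambda_0\in(0,1)$ by $(1-\lambda_0)^2/\lambda_0=\kappa$. Put $X=2-z-1/z$, $\alpha_i=(1-a_i)^2/a_i$ and $\gamma=(1-\lambda)^2/\lambda$. On the circle, $X\in[0,4]$. The identity $(z-a)(1/z-a)=aX+(1-a)^2$ shows that

$$\Phi_\lambda:=\frac{(X+\kappa)|X+\gamma|^2}{(X+\alpha_1)(X+\alpha_2)(X+\alpha_3)}$$

is a positive constant multiple of $|h_\lambda|^{-2}$. If $\omega_0$ is small enough, then $64\omega^2\le\kappa$ and

$$\omega^2\le\alpha_i\le10\omega^2,\qquad|\gamma|\le5\omega^2,\qquad|\operatorname{Im}\gamma|=(r^{-1}-r)\sin\theta\ge4\cdot10^5\omega^3.$$

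For $X\le40\omega^2$, these bounds give $\Phi_\lambda\ge160000/50^3>1$. For $X\ge40\omega^2$,

$$\Phi_\lambda\ge\Big(1+\frac\kappa X\Big)\frac{(1-5\omega^2/X)^2}{(1+10\omega^2/X)^3}\ge\frac{1+\kappa/X}{1+64\omega^2/X}\ge1.$$

The middle step holds because $(1+10x)^3(1-5x)^{-2}$ is convex on $[0,1/40]$ and is at most $1+64x$ at both endpoints. In the other direction,

$$\Phi_\lambda\le\Big(1+\frac\kappa{X+\omega^2}\Big)\Big(1+\frac{4\omega^2}{X+\omega^2}\Big)^2\le1+\frac{26\kappa}{X+\omega^2}.$$

The numerator of $\Phi_\lambda-1$ has degree at most two in $X$ and is nonnegative on the circle. By the Fejér–Riesz theorem, $\Phi_\lambda-1=|W|^2$ for some $W=\sum_i\varrho_i/(z-a_i)$ with real residues. The mean of $1/(X+\omega^2)$ over the circle is at most $1/(2\omega)$, so $\|W\|_2^2\le13\kappa/\omega$.

For $i\ne k$ we have $|b_{a_k}(a_i)|\ge|i-k|/(i+k)\ge1/5$. Formula (6) therefore gives

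$$|\varrho_i|\le25\sqrt{1-a_i^2}\,\|W\|_2\le25\sqrt{78\kappa}<1/3.$$

Thus (11) realizes $\Phi_\lambda$. By uniqueness of the normalized minimum-phase spectral factor, $h=h_\lambda$.

Finally, $|\lambda-a_i|\ge\operatorname{Im}\lambda\ge\omega/2$ and $|\lambda-\bar\lambda|\le4\omega$. The residue of $h_\lambda$ at $\lambda$ therefore has modulus at least $c\omega^2$. For small $\omega_0$, both $|b_{\bar\lambda}(\lambda)|$ and $|b_{\lambda_0}(\lambda)|$ are at least $1/2$. Append $\bar\lambda$ and $\lambda_0$ to $\boldsymbol\mu$, and apply (6) with $1-|\lambda|^2\asymp\omega^2$. This gives (23). ∎

For these systems $u$ is independent of $y$ and $\Phi\ge1$, so

$$\beta(V)\ge\operatorname{dist}(1-h_\lambda,\operatorname{span}V)^2.\tag{24}$$

A standard trace argument for Kolmogorov widths lets us pass from OBFs to arbitrary banks.

**Lemma 9.** *Suppose that each of $f_1,\dots,f_{2q}\in\mathcal H_2$ has distance at least $\sigma>0$ from the span of the others. For every subspace $\mathcal V$ of dimension at most $q$, some $f_j$ has distance at least $\sigma/2$ from $\mathcal V$.*

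*Proof.* Let $\mathcal W$ be the span of the $f_j$, and let $f_j^\#\in\mathcal W$ be the dual basis, so that $\|f_j^\#\|_2\le1/\sigma$. The orthogonal projector $\Pi$ onto $\mathcal W\cap\mathcal V^\perp$ has rank at least $q$. Hence

$$q\le\operatorname{tr}\Pi=\sum_j\langle\Pi f_j,f_j^\#\rangle\le\frac{2q}\sigma\max_j\operatorname{dist}(f_j,\mathcal V).\qquad∎$$

*Arbitrary banks, $\delta\le\omega_0$.* Take $\omega=\max\{\delta,\omega_0/q\}$ and $\lambda_j=re^{\mathrm i\omega(1+j/(2q))}$ for $1\le j\le2q$. The corresponding systems of Lemma 8 lie in $\mathcal D_\delta$. We use the identity

$$|b_\mu(\lambda)|^{-2}=1+\frac{(1-|\mu|^2)(1-|\lambda|^2)}{|\lambda-\mu|^2}.\tag{25}$$

Since $|\lambda_j-\lambda_k|\gtrsim\omega|j-k|/q$ and $|\lambda_j-\bar\lambda_k|\ge\omega$, it gives

$$|b_{\lambda_k}(\lambda_j)|^{-2}\le1+\frac{(c'\omega q)^2}{(j-k)^2}\quad(k\ne j),\qquad|b_{\bar\lambda_k}(\lambda_j)|^{-2}\le1+c'\omega^2.$$

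Apply (23) to $\lambda_j$, with $\boldsymbol\mu$ consisting of $\lambda_0$ and all the other $\lambda_k,\bar\lambda_k$. Euler's product gives $\prod_{i\ge1}(1+a^2/i^2)=\sinh(\pi a)/(\pi a)\le e^{\pi a}$ for $a>0$. Hence each $1-h_{\lambda_j}$ has distance at least $c\,\omega e^{-c'\omega q}$ from the span of the others. By Lemma 9 and (24), one of these systems has

$$\beta(V)\gtrsim\omega^2e^{-c'\omega q}\gtrsim q^{-2}e^{-c'\delta q}.$$

*Arbitrary banks, $\delta>\omega_0$.* Use the scalar systems $A=a_j=j/(4q)$, $B=C=1$, $Q=0$, for $1\le j\le2q$. Their KF predictions are $(z-a_j)^{-1}u$.

Here $y$ depends on $u$, so both sets of regressors matter. If $\check y=V_uu+V_yy$ with $V_u,V_y\in\operatorname{span}V$, then

$$\operatorname{rms}(\hat y^*-\check y)^2=\Big\|\frac{1-V_y}{z-a_j}-V_u\Big\|_2^2+\|V_y\|_2^2\ge\frac15\Big\|\frac1{z-a_j}-V_u\Big\|_2^2,$$

because $\|(z-a_j)^{-1}\|_\infty\le2$. By (6), each $1/(z-a_j)$ has distance at least

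$$\prod_{k\ne j}|a_j-a_k|=\frac{(j-1)!\,(2q-j)!}{(4q)^{2q-1}}\ge(4e)^{-2q}$$

from the span of the others. Lemma 9 gives a system with $\beta(V)\ge(4e)^{-4q}/20$. As $\delta>\omega_0$, this implies both the general bound and the ARX bound.

*ARX filters, $\delta\le\omega_0$.* By (23) and (24), $\beta(V)\gtrsim\omega^2r^{2q}\ge\omega^2e^{-c'\omega^2q}$. Taking $\omega=\max\{\delta,\omega_0/\sqrt q\}$ gives $\beta(V)\gtrsim q^{-1}e^{-c'\delta^2q}$.

*Laguerre filters, $\delta=0$.* Write the pole as $\mu=1-s$ with $0<s<2$. We have $|\lambda-\mu|\ge\max\{\omega/2,\,s-3\omega\}\gtrsim s+\omega$. Hence (23)–(25) give

$$\beta(V)\gtrsim\omega^2\exp\Big(-\frac{c'qs\omega^2}{(s+\omega)^2}\Big).$$

If $c'qs\le\log q$, choose $\omega=\omega_0$ to get $\beta(V)\gtrsim1/q$. Otherwise choose $\omega^2=\omega_0^2s/(2q)$ to get $\beta(V)\gtrsim s/q\gtrsim q^{-2}\log q$. ∎

## References

[1] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," *IEEE Trans. Automat. Control*, vol. 68, 2023.

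[2] P. S. C. Heuberger, P. M. J. Van den Hof and B. Wahlberg, Eds., *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[3] J. Li, Y. Lu and Y. Mo, "Regret analysis with almost sure convergence for OBF-ARX filter," arXiv:2409.05390, 2024.

[4] J. Li, Y. Lu, Y. Mo and J. Chen, "Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection," arXiv:2512.21096, 2025.

[5] E. Hazan, K. Singh and C. Zhang, "Learning linear dynamical systems via spectral filtering," arXiv:1711.00946, 2017.

[6] P. Rashidinejad, J. Jiao and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," arXiv:2010.05899, 2020.

[7] Y. Ran-Milo, A. Assos and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," arXiv:2607.02050, 2026.

[8] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

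[9] D. Estévez and D. Yakubovich, "Decay rate estimations for linear quadratic optimal regulators," arXiv:1201.1786, 2012.

[10] S. Massei and L. Saluzzi, "On the data-sparsity of the solution of Riccati equations with applications to feedback control," arXiv:2408.16569, 2024.

[11] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[12] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[13] Y. Saad, "Analysis of some Krylov subspace approximations to the matrix exponential operator," *SIAM J. Numer. Anal.*, vol. 29, 1992.

[14] M. Lachance, E. B. Saff and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.

[15] G. Halász, "On the first and second main theorem in Turán's theory of power sums," in *Studies in Pure Mathematics*. Birkhäuser, 1983.
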